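# On the Sample Complexity of Kernel Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the minimax error of learning the unit ball of a reproducing kernel Hilbert space when the only information about the underlying measure is a bound on the eigenvalues of the integral operator. The result covers noise-free regression and large margin classification, separable or agnostic, with any numbers of labeled and unlabeled points. The number of points required is governed by the sum of the *squares* of the small eigenvalues, and the number of labels by the large eigenvalues alone. The sum of the small eigenvalues, which appears in the localized Rademacher averages, is a barrier for every empirical minimization algorithm, and can exceed the optimal sample size by an arbitrarily large factor.

## 1. Introduction

How many examples are needed to learn a kernel class whose spectrum is given? Let $(\Omega,\mu)$ be a probability space, let $\Phi:\Omega\to\ell_2$ be a measurable feature map and put $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The kernel class and the integral operator are

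$$H_K=\{\langle\beta,\Phi(\cdot)\rangle:\|\beta\|_2\le1\},\qquad (T_Kf)(x)=\int K(x,y)f(y)\,d\mu(y).$$

We assume only that $H_K$ is compact in $L_2(\mu)$, so that the eigenvalues $\lambda_i(T_K)$ decrease to zero. The kernel may be unbounded, and its eigenfunctions are arbitrary.

For bounded kernels, Mendelson (2003) showed that the localized Rademacher averages of $H_K$ are equivalent to $\psi(r)=(\sum_i\min\{r,\lambda_i(T_K)\})^{1/2}$, and bounded the error of empirical minimization by the solution of $\psi(r)=r\sqrt n$. The same truncated trace underlies the effective dimension of Zhang (2003) and the margin-adapted dimension of Sabato et al. (2013). We show that this parameter is unavoidable for empirical minimization, that other procedures can do arbitrarily better, and we identify the parameter which replaces it.

To treat regression and classification together, let the label of a point $X$ be a nonempty closed interval $Y\subset\mathbb R$. Fix a scale $\gamma>0$ and define the loss

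$$\ell(u,Y)=\min\{1,\ \mathrm{dist}^2(u,Y)/\gamma^2\}.$$

In *regression*, $Y=\{T(X)\}$ for a target function $T$. If the target and the predictions lie in an interval of length $\gamma$, then $\gamma^2\ell$ is the usual squared loss. In *classification with margin $\gamma$*, a sign $y$ is identified with $Y=\{u:yu\ge\gamma\}$, and $\ell(u,Y)=1$ exactly when $yu\le0$.

**Definition 1.1** *Let $\lambda=(\lambda_i)$ be a non-increasing sequence tending to $0$. A problem consists of a kernel and a distribution of $(X,Y)$. It has spectrum at most $\lambda$ if $\lambda_i(T_K)\le\lambda_i$ for all $i$, where $\mu$ is the law of $X$. It is realizable if some $f\in H_K$ satisfies $f(X)\in Y$ almost surely.*

*Let $1\le n\le N$ and let $(X_i,Y_i)_{i=0}^N$ be independent copies of $(X,Y)$. A learner is a possibly randomized rule which knows $K$ and $\gamma$, observes $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$, and predicts a value $\hat f(X_0)$. It is an empirical minimizer if $N=n$ and, before seeing $X_0$, it selects $\hat f\in H_K$ minimizing $\sum_{i=1}^n\ell(f(X_i),Y_i)$.*

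Set

$$\tau_k=\frac kN+\frac{\lambda_{k+1}}{\gamma^2}+\Big(\frac1{\gamma^4N}\sum_{i>k}\lambda_i^2\Big)^{1/3},\qquad \rho(n,N)=\min\Big\{1,\ \inf_{k\ge1}\Big(\frac kn+\tau_k\Big)\Big\}.$$

The main result is that $\rho$ is the minimax error. Here and below, $C$ and $c$ are positive absolute constants.

**Theorem 1.2** *(a) There is a learner, using only $\gamma$, the labels and the matrix $(K(X_i,X_j))_{i,j=0}^N$, such that for every $\lambda$ and every problem with spectrum at most $\lambda$,*

$$\mathbb E\,\ell(\hat f(X_0),Y_0)\le C\Big(\rho(n,N)+\inf_{f\in H_K}\mathbb E\,\ell(f(X),Y)\Big).$$

*(b) Let $\lambda_2\ge2\gamma^2$. For every learner, both in regression and in classification, there is a realizable problem with spectrum at most $\lambda$ on which*

$$\Pr\{\ell(\hat f(X_0),Y_0)=1\}\ge c\rho(n,N).$$

The condition in (b) says that the class may have two directions of size comparable to $\gamma$. Separability with margin $\gamma$ already forces $\lambda_1\ge\gamma^2$.

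Empirical minimization cannot improve on the fixed point of the localized averages of $K/\gamma^2$, however ties are broken. We write that fixed point in the form given by Bartlett et al. (2005).

**Theorem 1.3** *Let $\lambda_2\ge2\gamma^2$. For every empirical minimizer, both in regression and in classification, there is a realizable problem with spectrum at most $\lambda$ on which $\Pr\{\ell(\hat f(X_0),Y_0)=1\}\ge cr^*$, where*

$$r^*=\min\Big\{1,\ \inf_{k\ge1}\Big(\frac kn+\Big(\frac1{\gamma^2n}\sum_{i>k}\lambda_i\Big)^{1/2}\Big)\Big\}.$$

This applies, in particular, to minimal norm interpolation and to the hard margin support vector machine without offset.

To compare the two theorems, fix an accuracy $\varepsilon$ and put $a_i=\min\{1,\lambda_i/(\varepsilon\gamma^2)\}$. Up to constant factors in $\varepsilon$, the error $\varepsilon$ can be guaranteed on realizable problems if and only if

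$$n\ge\frac1\varepsilon\,|\{i:a_i=1\}|\qquad\text{and}\qquad N\ge\frac1\varepsilon\sum_ia_i^2,$$

whereas an empirical minimizer needs $n\ge\varepsilon^{-1}\sum_ia_i$. Thus the minimax error tends to zero exactly when $\lambda\in\ell_2$, while empirical minimization requires $\lambda\in\ell_1$. For instance, let $\lambda_i=2\gamma^2(2/i)^b$. Then $\rho(n,n)$ is of order $n^{-b/(1+b)}$ for every $b>1/2$, but for $b\le1$ the worst case error of each empirical minimizer stays above an absolute constant.

The agnostic classification problem has a solution of the same form. Only the cost of the labels changes.

**Theorem 1.4** *Let*

$$\rho'(n,N)=\min\Big\{1,\ \inf_{k\ge1}\Big(\Big(\frac1n\sum_{i\le k}\min\{1,\lambda_i/\gamma^2\}\Big)^{1/2}+\tau_k\Big)\Big\}.$$

*There is a learner, not depending on $\lambda$, such that on every classification problem with spectrum at most $\lambda$,*

$$\Pr\{y_0\hat f(X_0)\le0\}-\inf_{f\in H_K}\Pr\{yf(X)<\gamma\}\le C\rho'(n,N).$$

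*If $\lambda_2\ge2\gamma^2$, then for every learner the left-hand side is at least $c\rho'(n,N)$ on some such problem.*

These effects persist for bounded kernels. A bound on $K$ is additional information, and it can be accounted for up to one logarithm.

**Theorem 1.5** *Let $N=n$, $\gamma^2\le\min\{1/20,\lambda_2/2\}$ and $0<\varepsilon\le1/2$. Consider the realizable classification problems with $\|K\|_\infty\le1$ and spectrum at most $\lambda$, and put*

$$S=\sup\Big\{\sum_ia_i^2:\ 0\le a_i\le\min\{1,\lambda_i/(\varepsilon\gamma^2)\},\ \sum_ia_i\le\gamma^{-2}\Big\}.$$

*If $n\ge CS\varepsilon^{-1}\log(1/\varepsilon)$, some learner has misclassification probability at most $C\varepsilon$ on all these problems. If $n\le cS/\varepsilon$, every learner has misclassification probability at least $c\varepsilon$ on one of them.*

Since $S\le\gamma^{-2}$, this contains the classical sample size $1/(\gamma^2\varepsilon)$ up to the logarithm (see Hanneke and Kontorovich, 2026, for sharp margin bounds for the support vector machine). It can be much smaller. Suppose that $\lambda$ consists of $k$ terms equal to $1/k$, where $2\le k\le\gamma^{-2}/2$, followed by $D\ge1/(\varepsilon\gamma^4)$ terms equal to $1/D$. Then $S\le k+1$, however small the margin is. By Proposition 5.1 below, every empirical minimizer still needs $c/(\gamma^2\varepsilon)$ examples.

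The closest earlier work on these learning problems is that of Sabato et al. (2013). They proved that margin error minimization reaches excess error $\varepsilon$ with $\tilde O(k_\gamma/\varepsilon^2)$ examples, where $k_\gamma$ is of order $\sum_i\min\{1,\lambda_i/\gamma^2\}$. They also proved that the worst margin error minimizer needs $\Omega(k_\gamma)$ examples on every sub-Gaussian product distribution. Their results concern one learning rule and do not determine the dependence on $\varepsilon$. Theorem 1.4 gives a matching answer over all learners, which may be finite when $k_\gamma=\infty$. Learning with a known measure, which corresponds to $N=\infty$, goes back to Benedek and Itai (1991), and Dudley et al. (1994) showed that it can be strictly easier than learning with an unknown one. The last term of $\tau_k$ measures this difference for kernel classes.

Squared eigenvalues have appeared before in other roles. They describe the variance of ridge regression under label noise (Hsu et al., 2014), in bounds which still require the sample size to exceed the effective dimension. They also determine the thresholds for clustering in sub-Gaussian signal-plus-noise models (Giraud and Verzelen, 2019; Abbe et al., 2022). From that literature we borrow the idea of discarding the diagonal of a Gram matrix, which goes back to Koltchinskii and Giné (2000), or of treating it as unknown (Zhang et al., 2022). The recovery results in those models rely on assumptions such as independent noise, incoherence and a spectral gap. None of these is available here.

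Our bounds hold in expectation, and optimality refers to the worst problem with a given spectrum. The optimal learners predict outside $H_K$ and solve non-convex problems. We do not know whether the same rates can be attained in polynomial time.

The upper bounds rest on the fact that the trace of the small eigenvalues enters the kernel matrix only through its diagonal. In Section 2 we bound the off-diagonal part in a localized norm. In Section 3 we show that any low rank matrix which fits the kernel matrix off the diagonal, in this norm, approximately represents the class. Section 4 converts the representation into error bounds. Section 5 contains the lower bounds, and Section 6 treats bounded kernels.

### 1.1 Technical Preliminaries

Replacing $K$ by $K/\gamma^2$ and $Y$ by $Y/\gamma$, **we assume from now on that $\gamma=1$**. After a rotation of $\ell_2$, and after discarding coordinates which vanish almost surely, the coordinates $\Phi_i$ of the feature map are orthogonal in $L_2(\mu)$, with $\mathbb E\Phi_i^2=\lambda_i(T_K)$. In particular, $\iint K^2\,d\mu\,d\mu=\sum_i\lambda_i(T_K)^2$.

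Write $[M]=\{1,\dots,M\}$. For a positive semidefinite $M\times M$ matrix $L$, let $\mathcal E(L)=L^{1/2}B_2^M$. The support function of this ellipsoid is $(u^\top Lu)^{1/2}$. For positive semidefinite $A,B$ and $t>0$, Weyl's inequalities give

$$\sum_i\min\{t,\lambda_i(A+B)\}\le t\,\mathrm{rank}\,A+\mathrm{tr}\,B.\tag{1.1}$$

Let $(\sigma_i)$ be independent random signs, let $g=(g_i)$ be a standard Gaussian vector, and put $w(Q)=\mathbb E\sup_{x\in Q}\langle g,x\rangle$. We shall use symmetrization and contraction in the following form.

**Lemma 1.6** (Ledoux and Talagrand, 1991) *If $\phi$ is $b$-Lipschitz and $X_1,\dots,X_M$ are independent, then*

$$\mathbb E\sup_{f\in F}\sum_i\big(\phi(f(X_i))-\mathbb E\phi(f(X_i))\big)\le2b\,\mathbb E\sup_{f\in F}\sum_i\sigma_if(X_i).$$

The next lemma collects standard facts on VC classes. Its last part is Dudley's entropy bound for the measure with weights $b_i^2/\|b\|_2^2$.

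**Lemma 1.7** (van der Vaart and Wellner, 1996) *(a) Let $V$ be a $k$-dimensional space of functions and let $h_1,h_2$ be fixed functions, possibly taking infinite values. As $v$ ranges over $V$, each of the families $\{h_1<v<h_2\}$ and $\{v<h_1\}\cup\{v>h_2\}$ has VC dimension at most $Ck$.*

*(b) A family of VC dimension at most $d$, where $d\ge1$, has at most $(e(1+W/d))^d$ traces on $W$ points.*

*(c) If a family $\mathcal A$ of subsets of $[m]$ has VC dimension at most $d$, then $\mathbb E\sup_{A\in\mathcal A}\sum_{i\in A}g_ib_i\le C\sqrt d\,\|b\|_2$ for every $b\in\mathbb R^m$.*

The last result is needed only for Theorem 1.4.

**Theorem 1.8** (Maurer, 2016) *Let $Q\subset\mathbb R^m$ be finite, let $x_0\in Q$, and let $\mathcal F$ be a finite family of $b$-Lipschitz maps from $Q$ to $\mathbb R^m$. Suppose that $w(\{F(x)-F(x'):F\in\mathcal F\})\le R\|x-x'\|_2$ for all $x,x'\in Q$. Then*

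$$w(\{F(x):F\in\mathcal F,\ x\in Q\})\le C\big(b\,w(Q)+R\,\mathrm{diam}\,Q\big)+w(\{F(x_0):F\in\mathcal F\}).$$

The constants $C$ and $c$ need not be the same at each appearance.

## 2. The Localized Norm of a Kernel Matrix

For an integer $s\ge1$ and a symmetric $M\times M$ matrix $A$, let

$$U_s=\{u\in\mathbb R^M:\|u\|_2\le1,\ \|u\|_\infty\le s^{-1/2}\},\qquad\|A\|_s=\sup_{u\in U_s}|u^\top Au|.$$

This norm is non-increasing in $s$. Because it tests $A$ only on spread vectors, it can be estimated without any moment assumptions.

**Theorem 2.1** *Let $X_1,\dots,X_M$ be independent with law $\mu$, and let $G^\circ$ be the matrix $(K(X_i,X_j))$ with its diagonal replaced by zeros. If $h^2=\sum_i\lambda_i(T_K)^2$, then*

$$\mathbb E\|G^\circ\|_s\le4M\lambda_1(T_K)+\frac{12Mh}{\sqrt s}.$$

The scheme of the proof, decoupling followed by two symmetrizations, is similar to the one used by Rudelson and Vershynin (2007) for the cut norm of random submatrices. Both symmetrizations are instances of the following lemma.

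**Lemma 2.2** *Let $F$ be a class of functions and $a=\sup_{f\in F}\|f\|_{L_2(\mu)}$. For every $I\subset[M]$,*

$$\mathbb E\sup_{f\in F,\ u\in U_s}\sum_{i\in I}u_if(X_i)\le a\sqrt M+\frac2{\sqrt s}\,\mathbb E\sup_{f\in F}\sum_{i\in I}\sigma_if(X_i).$$

**Proof.** For $t>0$ let $\phi(v)=\max_{|u|\le s^{-1/2}}(uv-tu^2/2)$. This function is $s^{-1/2}$-Lipschitz, and $0\le\phi(v)\le v^2/(2t)$. For $u\in U_s$,

$$\sum_{i\in I}u_if(X_i)\le\frac t2+\sum_{i\in I}\phi(f(X_i)).$$

By Lemma 1.6, the expected supremum of the right-hand side is at most

$$\frac t2+\frac{Ma^2}{2t}+\frac2{\sqrt s}\,\mathbb E\sup_{f\in F}\sum_{i\in I}\sigma_if(X_i).$$

Take the infimum over $t$. ■

**Proof of Theorem 2.1** If $I$ is a uniformly chosen subset of $[M]$, then

$$u^\top G^\circ u=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}u_iu_jK(X_i,X_j).$$

It therefore suffices to prove, for fixed $I$, that

$$\mathbb E\sup_{u,v\in U_s}\sum_{i\in I,\,j\notin I}u_iv_jK(X_i,X_j)\le M\lambda_1(T_K)+\frac{3Mh}{\sqrt s}.\tag{2.1}$$

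Condition on $(X_j)_{j\notin I}$ and apply Lemma 2.2 to $F=\{\sum_{j\notin I}v_jK(\cdot,X_j):v\in U_s\}$. Once all the variables are integrated, the Rademacher average of $F$ is at most

$$\Big(\mathbb E\sum_{j\notin I}\Big(\sum_{i\in I}\sigma_iK(X_i,X_j)\Big)^2\Big)^{1/2}=h\sqrt{|I|(M-|I|)}\le\frac{Mh}2.$$

Hence the left-hand side of (2.1) is at most $\sqrt M\,\mathbb Ea+Mh/\sqrt s$, where

$$a=\sup_{f\in F}\|f\|_{L_2}=\sup_{\|\varphi\|_{L_2}\le1,\ v\in U_s}\ \sum_{j\notin I}v_j(T_K\varphi)(X_j).$$

Now apply Lemma 2.2 to $\{T_K\varphi:\|\varphi\|_{L_2}\le1\}$. This class has $L_2$ radius $\lambda_1(T_K)$, and its Rademacher average is $\mathbb E\|\sum_{j\notin I}\sigma_jK(\cdot,X_j)\|_{L_2}\le h\sqrt M$. Thus $\mathbb Ea\le\sqrt M\,(\lambda_1(T_K)+2h/\sqrt s)$, which gives (2.1). ■

## 3. Recovering the Class from the Kernel Matrix

The kernel matrix $G=(K(X_i,X_j))_{i,j\le M}$ splits as

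$$G=L_k+D_k+G_k^\circ.\tag{3.1}$$

Here $L_k$ is the Gram matrix of the first $k$ features, and $D_k$ and $G_k^\circ$ are the diagonal and off-diagonal parts of the Gram matrix of the remaining ones. The learner does not know this splitting, and in general $G$ does not determine it. The next lemma shows that any other good splitting can be used in its place. It needs neither incoherence nor a spectral gap.

**Lemma 3.1** *Let $L,L'$ be positive semidefinite, let $\Delta$ be diagonal, and let $s\ge2\,\mathrm{rank}\,L$ be a positive integer. Put $\eta=\|L-L'-\Delta\|_s$. For every $x\in\mathcal E(L)$ there is $z\in\mathcal E(L')$ such that*

$$\sum_{i=1}^M\min\{1,(x_i-z_i)^2\}\le2s+3\eta.$$

**Proof.** Let $I=\{i:\Delta_{ii}>2\eta\}$. We claim that $|I|<s$. Otherwise, choose $I_0\subset I$ with $|I_0|=s$, and let $u$ be an extreme point of the polytope

$$\{u\in[-1,1]^M:\ \mathrm{supp}\,u\subset I_0,\ Lu=0\}.$$

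The columns of $L$ indexed by $\{i\in I_0:|u_i|<1\}$ are linearly independent, so at least $s-\mathrm{rank}\,L\ge s/2$ coordinates of $u$ equal $\pm1$. Consequently,

$$u^\top(L'+\Delta-L)u\ge\sum_i\Delta_{ii}u_i^2>s\eta.$$

This is impossible because $u/\sqrt s\in U_s$, and the claim follows.

Let $W$ be the set of vectors in $U_s$ which vanish on $I$. For $u\in W$ we have $u^\top\Delta u\le2\eta$, and hence $u^\top Lu\le u^\top L'u+3\eta$. Therefore

$$\langle u,x\rangle\le(u^\top Lu)^{1/2}\le\max_{z\in\mathcal E(L')}\langle u,z\rangle+\sqrt{3\eta}.$$

The sets $W$ and $\mathcal E(L')$ are convex and compact. By the minimax theorem, a single $z\in\mathcal E(L')$ satisfies $\langle u,x-z\rangle\le\sqrt{3\eta}$ for all $u\in W$.

Let $t_i$ be the truncation of $x_i-z_i$ to $[-1,1]$ if $i\notin I$, and let $t_i=0$ if $i\in I$. If $\|t\|_2^2\ge s$, then $t/\|t\|_2\in W$, and

$$\|t\|_2\le\big\langle t/\|t\|_2,\ x-z\big\rangle\le\sqrt{3\eta}.$$

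In either case $\|t\|_2^2\le s+3\eta$. The coordinates in $I$ contribute less than $s$ to the sum. ■

We now describe how the splitting is selected. Let $\mathrm{pen}$ be one of the two penalties

$$\mathrm{pen}_1(L)=\frac{\mathrm{rank}\,L}n,\qquad\mathrm{pen}_2(L)=\Big(\frac1n\sum_i\min\{1,\lambda_i(L)/M\}\Big)^{1/2}.$$

For positive semidefinite $L$, diagonal $D$ and integers $s\ge1$, set

$$\Gamma(L,D,s)=\mathrm{pen}(L)+\frac{s+\|G-L-D\|_s}M.$$

Let $(\hat L,\hat D,\hat s)$ minimize $\Gamma$ to within $1/M$. The infimum does not change if we require $D$ to be rational and $L=AA^\top$ with $A$ rational. Taking the first suitable triple in a fixed enumeration makes $\hat L$ a measurable function of $G$.

For $f\in H_K$, define

$$\delta_f=\min_{z\in\mathcal E(\hat L)}\frac1M\sum_{j=1}^M\min\{1,(f(X_j)-z_j)^2\}.$$

**Theorem 3.2** *Let $M=N+1$ and suppose that the spectrum is at most $\lambda$. For every $k\ge1$ and every $f\in H_K$,*

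$$\mathbb E\big(\mathrm{pen}(\hat L)+\delta_f\big)\le C\big(\mathbb E\,\mathrm{pen}(L_k)+\tau_k\big).$$

*Moreover, $\mathrm{pen}_1(L_k)\le k/n$ and $\mathbb E\,\mathrm{pen}_2(L_k)\le\big(n^{-1}\sum_{i\le k}\min\{1,\lambda_i\}\big)^{1/2}$.*

**Proof.** We may assume that $h^2=\sum_{i>k}\lambda_i^2$ is finite. Let $s_0=2k+\lceil(Mh)^{2/3}\rceil$ and $\Gamma_0=\Gamma(L_k,D_k,s_0)+1/M$. By (3.1) and Theorem 2.1, applied to the feature map $(\Phi_i)_{i>k}$,

$$\mathbb E\Gamma_0\le\mathbb E\,\mathrm{pen}(L_k)+\frac{s_0+1}M+4\lambda_{k+1}+\frac{12h}{\sqrt{s_0}}\le\mathbb E\,\mathrm{pen}(L_k)+C\tau_k.$$

By construction $\Gamma(\hat L,\hat D,\hat s)\le\Gamma_0$, and in particular $\mathrm{pen}(\hat L)\le\Gamma_0$.

Let $s=\max\{s_0,\hat s\}$ and $\Delta=\hat D-D_k$. Then

$$\eta=\|L_k-\hat L-\Delta\|_s\le\|G-\hat L-\hat D\|_{\hat s}+\|G-L_k-D_k\|_{s_0},$$

so that $s+\eta\le2M\Gamma_0$.

Write $f=\sum_i\beta_i\Phi_i$ with $\|\beta\|_2\le1$, and put $x_j=\sum_{i\le k}\beta_i\Phi_i(X_j)$. Then $x\in\mathcal E(L_k)$ and $\mathbb E(f(X_j)-x_j)^2\le\lambda_{k+1}$. Lemma 3.1 provides $z\in\mathcal E(\hat L)$ with $M^{-1}\sum_j\min\{1,(x_j-z_j)^2\}\le6\Gamma_0$. Thus $\mathbb E\delta_f\le12\,\mathbb E\Gamma_0+2\lambda_{k+1}$, which proves the first assertion.

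The bound on $\mathrm{pen}_1$ is immediate. For $\mathrm{pen}_2$, write $L_k/M=A+B$, where $A$ comes from the features $i\le k$ with $\lambda_i\ge1$. Then $\mathrm{rank}\,A+\mathbb E\,\mathrm{tr}\,B\le\sum_{i\le k}\min\{1,\lambda_i\}$, and the bound follows from (1.1) and Jensen's inequality. ■

## 4. Estimating the Error

Both learners begin by arranging the $M=N+1$ points $X_0,\dots,X_N$ in a uniformly random order and computing $\hat L$ from the resulting kernel matrix. Let $\pi_i$ be the position of $X_i$, and let $(X'_j,Y'_j)_{j\le M}$ be the rearranged list, including the labels which are not observed. This list is an independent sample, and it is independent of $(\pi_i)$.

Conditionally on the list, $\hat L$ is therefore fixed, and $\pi_0,\dots,\pi_N$ is a uniformly random ordering of $[M]$. It remains to learn a vector from a known subspace or ellipsoid of $\mathbb R^M$.

For Theorem 1.2 we take the median of three empirical minimizers over the range of $\hat L$, which avoids a logarithmic factor. The following lemma adapts the argument of Aden-Ali et al. (2024) to a minimal error which need not be zero.

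**Lemma 4.1** *Let $\nu$ be a probability measure, let $\mathcal A$ be a countable family of VC dimension at most $d$, where $d\ge1$, and put $\alpha=\inf_{A\in\mathcal A}\nu(A)$. Let $\hat A\in\mathcal A$ minimize the empirical measure $\nu_m$ of $m$ independent points, and set $q(\omega)=\Pr\{\omega\in\hat A\}$. Then*

$$\int q^2\,d\nu\le C(\alpha+d/m).$$

**Proof.** Fix a set $R$. Let $a_i$ and $a_i'$ be the indicators of $A\cap R$ on the sample and on an independent copy of it. By symmetrization,

$$\mathbb E\sup_A\big(\nu(A\cap R)-2\nu_m(A\cap R)\big)\le\frac1m\,\mathbb E\sup_AZ_A,$$

where

$$Z_A=\sum_{i=1}^m\Big(\frac32\sigma_i(a_i'-a_i)-\frac12(a_i'+a_i)\Big).$$

Since $(a_i'-a_i)^2\le a_i'+a_i$, we have $\mathbb E_\sigma\exp(4Z_A/9)\le1$. Hence $\mathbb E_\sigma\sup_AZ_A$ is at most $9/4$ times the logarithm of the number of traces of $\mathcal A$ on those points of the two samples which fall in $R$. The expected number of such points is $2m\nu(R)$. By Lemma 1.7(b) and Jensen's inequality,

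$$\mathbb E\sup_A\big(\nu(A\cap R)-2\nu_m(A\cap R)\big)\le\frac{9d}{4m}\log\Big(e\Big(1+\frac{2m\nu(R)}d\Big)\Big).$$

The right-hand side increases when $d/m$ is replaced by $\delta=\alpha+d/m$.

Take $R=\{q>t\}$, where $0<t<1$, and put $x=\nu(R)/\delta$. We have $t\nu(R)\le\mathbb E\nu(\hat A\cap R)$ and $\mathbb E\nu_m(\hat A)\le\alpha$. It follows that

$$tx\le2+\tfrac94\log(e(1+2x))\le C(1+x^{1/3}).$$

Thus $\nu\{q>t\}\le C\delta t^{-3/2}$, and $\int q^2d\nu=\int_0^12t\,\nu\{q>t\}\,dt\le C\delta$. ■

**Proof of Theorem 1.2(a)** Assume that $n\ge3$, since otherwise $\rho\ge1/2$. Use $\mathrm{pen}_1$ and condition on the rearranged list. Let $V$ be the range of $\hat L$ and let $\nu$ be the uniform measure on $[M]\times(0,1)$. For $z$ in the dense subset $V\cap\mathbb Q^M$ of $V$, put

$$A_z=\{(j,t):\mathrm{dist}^2(z_j,Y'_j)>t\}.$$

By Lemma 1.7(a), these sets form a family of VC dimension at most $C\,\mathrm{rank}\,\hat L$. Also $\nu(A_z)=M^{-1}\sum_j\ell(z_j,Y_j')$, so for every $f\in H_K$,

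$$\alpha=\inf_z\nu(A_z)\le\frac2M\sum_j\ell(f(X_j'),Y_j')+2\delta_f.\tag{4.1}$$

Let $m=\lfloor n/3\rfloor$. Consider first an ideal experiment in which $(I_i,t_i)$, $0\le i\le3m$, are independent with law $\nu$. Split the points with $i\ge1$ into three blocks of size $m$. For each block, choose by the same rule a vector $z$ which minimizes the empirical measure of $A_z$. Predict at $I_0$ the median of the three values $z_{I_0}$.

If this median lies outside the interval $\{u:\mathrm{dist}^2(u,Y'_{I_0})\le t_0\}$, then so do at least two of the three values. By the independence of the blocks and Lemma 4.1, the expected loss is at most

$$3\int q^2\,d\nu\le C\Big(\alpha+\frac{\mathrm{rank}\,\hat L+1}n\Big).\tag{4.2}$$

The learner can reproduce this experiment conditioned on the event $I_0\notin\{I_1,\dots,I_{3m}\}$. It sets $I_0=\pi_0$ and generates the other indices one at a time. If $r$ distinct indices have been generated so far, then with probability $r/N$ it repeats one of them, chosen uniformly, and otherwise it uses $\pi_{r+1}$. Given $I_0$, the resulting indices are independent and uniform on $[M]\setminus\{I_0\}$, and all their labels are observed.

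The conditioning event has probability $(1-1/M)^{3m}\ge1/e$. Hence the learner's expected loss is at most $e$ times the bound (4.2). Take the expectation over the list, and use (4.1) and Theorem 3.2. ■

For the agnostic problem, let $\phi(u)=\min\{1,(1-2u)_+\}$ be the ramp function. The next lemma is a version without logarithms of an estimate of Sabato et al. (2013).

**Lemma 4.2** *For every positive semidefinite $m\times m$ matrix $L$ and all signs $y_1,\dots,y_m$,*

$$\mathbb E\sup_{z\in\mathcal E(L)}\sum_{i=1}^m\sigma_i\phi(y_iz_i)\le C\Big(\sum_i\min\{m,\lambda_i(L)\}\Big)^{1/2}.$$

**Proof.** Conjugating $L$ by a diagonal matrix of signs, we may take $y_i=1$. It suffices to bound the corresponding Gaussian average.

Let $V$ be spanned by the eigenvectors whose eigenvalues exceed $m$, and let $k=\dim V$. Let $Q$ be the ellipsoid of the remaining spectral part of $L$. Then $\mathcal E(L)\subset V+Q$, and

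$$\mathrm{diam}\,Q\le2\sqrt m,\qquad w(Q)\le\Big(\sum_{i>k}\lambda_i(L)\Big)^{1/2}.$$

For $v\in V$, the map $F_v(x)=(\phi(v_i+x_i))_{i\le m}$ is $2$-Lipschitz, and

$$F_v(x)_i-F_v(x')_i=-2(x_i-x_i')\int_0^1\mathbf 1\{0<v_i+x_i'+t(x_i-x_i')<\tfrac12\}\,dt.$$

Move the supremum over $v$ inside the integral and apply parts (a) and (c) of Lemma 1.7 for each $t$. This gives

$$w(\{F_v(x)-F_v(x'):v\in V\})\le C\sqrt k\,\|x-x'\|_2.$$

In the same way, $\phi(v_i)=\int_0^1\mathbf 1\{v_i<t/2\}\,dt$ gives $w(\{F_v(0):v\in V\})\le C\sqrt{km}$. Theorem 1.8, applied to finite subsets of $V$ and $Q$, bounds the Gaussian average by $C(w(Q)+\sqrt{km})$. ■

**Proof of the upper bound in Theorem 1.4** Use $\mathrm{pen}_2$ and let $m=\lceil n/2\rceil$. The learner chooses $\hat z\in\mathcal E(\hat L)$ minimizing $\sum_{i=1}^m\phi(y_iz_{\pi_i})$, and predicts $\hat z_{\pi_0}$.

Condition on the rearranged list. Given $\pi_1,\dots,\pi_m$, the $m$ positions $\pi_0,\pi_{m+1},\dots,\pi_{2m-1}$ all have the same law. Thus $\mathbb E\phi(y_0\hat z_{\pi_0})$ is the expected average loss of $\hat z$ on these positions. Pair them with $\pi_1,\dots,\pi_m$. Exchanging the members of any pair preserves the joint law, so symmetrization gives

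$$\mathbb E\phi(y_0\hat z_{\pi_0})\le\min_{z\in\mathcal E(\hat L)}\frac1M\sum_j\phi(y_j'z_j)+\frac2m\,\mathbb E\sup_{z\in\mathcal E(\hat L)}\sum_{i=1}^m\sigma_i\phi(y_iz_{\pi_i}).\tag{4.3}$$

For real $z,u$ and a sign $y$ we have $\phi(yz)\le\mathbf 1\{yu<1\}+4\min\{1,(u-z)^2\}$. Hence, for every $f\in H_K$, the first term in (4.3) is at most $M^{-1}\sum_j\mathbf 1\{y_j'f(X_j')<1\}+4\delta_f$.

The projection of $\mathcal E(\hat L)$ onto the coordinates $\pi_1,\dots,\pi_m$ is $\mathcal E(\hat L_\pi)$, where $\hat L_\pi$ is the corresponding principal submatrix. Split the spectrum of $\hat L$ at the level $M$, and apply (1.1) to the submatrices of the two parts. Each diagonal entry is selected with probability $m/M$, so

$$\mathbb E\sum_i\min\{m,\lambda_i(\hat L_\pi)\}\le m\sum_i\min\{1,\lambda_i(\hat L)/M\}=mn\,\mathrm{pen}_2(\hat L)^2.$$

By Lemma 4.2, the second term in (4.3) is at most $C\,\mathrm{pen}_2(\hat L)$. Since $\mathbf 1\{u\le0\}\le\phi(u)$, the result follows from Theorem 3.2 after taking the expectation over the list. ■

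## 5. Lower Bounds

In this section $\lambda_2\ge2$ and $K$ is the inner product of $\ell_2$. The nonzero eigenvalues of $T_K$ are then those of $\mathbb E\,X\otimes X$. The three realizable lower bounds come from a single family of distributions.

**Proposition 5.1** *Let $0<\varepsilon\le1$ and let $0\le a_i\le\min\{1,\lambda_i/\varepsilon\}$ for $i\ge3$. Fix a learner, and assume one of the following:*

*(i) $1+|\{i\ge3:a_i=1\}|\ge n\varepsilon/2$;*

*(ii) $\sum_{i\ge3}a_i^2\ge N\varepsilon$;*

*(iii) $\sum_{i\ge3}a_i\ge n\varepsilon$, and the learner is an empirical minimizer.*

*Then, both in regression and in classification, there is a realizable problem with spectrum at most $\lambda$ on which $\Pr\{\ell(\hat f(X_0),Y_0)=1\}\ge c\varepsilon$. Its measure is supported on finitely many points, all satisfying $\|x\|_2^2\le10+8\sum_{i\ge3}a_i$.*

One may think of a point as a document which contains one word from each of several vocabularies. Each word has a hidden sign, and a document cannot be classified unless one of its words has been seen before. A similar collision threshold occurs in the bipartite block model (Florescu and Perkins, 2016). As in Ehrenfeucht et al. (1989), the difficult points are given a small total probability.

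**Proof.** *The construction.* Suppose that $J_1,\dots,J_q$ are disjoint finite subsets of $\{3,4,\dots\}$, possibly empty, and that $b_1,\dots,b_q>0$ satisfy

$$\sum_rb_r=1,\qquad b_r\le a_i\ \text{ for all }i\in J_r.\tag{5.1}$$

Put $d_r=|J_r|+1$, and call a pair $(r,j)$ with $j\in[d_r]$ a word. Take orthonormal vectors $e_0$ and $e_{r,j}$, signs $\theta_{r,j}$, and $0<p\le\varepsilon/8$.

Let $\xi$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Let $j_r$ be uniform on $[d_r]$, all these variables being independent, and set

$$X=\sqrt2\,e_0+\xi\sum_r\sqrt{8b_rd_r}\ \theta_{r,j_r}e_{r,j_r}.$$

Then $\|X\|_2^2\le2+8\sum_rb_rd_r\le10+8\sum_{i\ge3}a_i$. Define the unit vectors

$$u_r=\frac1{\sqrt{d_r}}\sum_j\theta_{r,j}e_{r,j},\qquad v=\sum_r\sqrt{b_r}\,u_r,\qquad\beta=\frac{e_0+v}{\sqrt2}.$$

We have $\langle\beta,X\rangle=1+2\xi\in\{-1,1,3\}$. Label $X$ by this value in regression and by its sign in classification. Both problems are realizable. The labels for $\xi=1$ and $\xi=-1$ are at distance at least $2$, so any prediction has loss $1$ for at least one of them.

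If $P_r$ is the projection onto the span of $(e_{r,j})_j$, then

$$\mathbb E\,X\otimes X=2\,e_0\otimes e_0+8p\,v\otimes v+8p\sum_rb_r(P_r-u_r\otimes u_r).$$

The nonzero eigenvalues are $2\le\lambda_1$, then $8p\le\lambda_2$, and $8pb_r$ with multiplicity $|J_r|$. Since $8pb_r\le\varepsilon a_i\le\lambda_i$ for $i\in J_r$, the spectrum is at most $\lambda$.

Choose the signs $\theta_{r,j}$ independently and uniformly. It suffices to bound the error on average over them. Write $\xi_i$ for the value of $\xi$ at $X_i$. Call a word *seen* if it occurs in some $X_i$ with $i\ge1$ and $\xi_i\ne0$.

*Case (i).* Take $q=1$, $b_1=1$, $J_1=\{i\ge3:a_i=1\}$ and $p=\varepsilon/8$. With one vocabulary, the law of $X$ does not depend on $\theta$, and the labels reveal only the signs of the words in labeled points. Given $\xi_0\ne0$, the word of $X_0$ is one of these with probability at most $np/d_1\le1/4$. Otherwise its sign, and hence $\xi_0$, is uniform given everything the learner observes. The loss equals $1$ with probability at least $3p/8$.

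*The vocabularies for (ii) and (iii).* Let $(\kappa,m)$ be $(2,N\varepsilon)$ in case (ii) and $(1,n\varepsilon)$ in case (iii), so that $\sum_{i\ge3}a_i^\kappa\ge m$. For $t\ge1$ let $D_t$ be the number of indices $i\ge3$ with $2^{-t}<a_i\le2^{1-t}$. Then $\sum_tD_t2^{-\kappa t}\ge m/4$.

Put $x_t=2^{(\kappa-1)t}m/12$. From the indices at level $t$, form $\lfloor D_t/x_t\rfloor$ disjoint sets of size $\lfloor x_t\rfloor$, and give each set the weight $2^{-t}$. The total weight is at least

$$\sum_{t\ge1}2^{-t}\Big(\frac{D_t}{x_t}-1\Big)\ge3-1=2.$$

No weight exceeds $1/2$, so some finite subfamily $J_1,\dots,J_q$ has total weight between $1$ and $3/2$. Its normalized weights $b_r$ satisfy (5.1). A set at level $t$ has $d_r>x_t$, and therefore

$$\sum_r\frac1{d_r}\le\frac{18}{N\varepsilon}\ \text{ in case (ii)},\qquad\min_rd_r\ge\frac{n\varepsilon}{12}\ \text{ in case (iii)}.$$

*Case (ii).* Take $p=\varepsilon/36$. Given $\xi_0\ne0$, the probability that $X_0$ contains a seen word is at most $Np\sum_r1/d_r\le1/2$. If it contains none, the signs $(\xi_0\theta_{r,j_r})_r$ visible in $X_0$ are uniform and independent of $\xi_0$ and of the sample. Thus $\xi_0$ is uniform given the learner's information. The loss equals $1$ with probability at least $p/4$.

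*Case (iii).* Take $p=\varepsilon/1536$ and write $\hat f=\langle\hat\beta,\cdot\rangle$ with $\|\hat\beta\|_2\le1$. Condition on $\xi_0=-1$. Then

$$\hat f(X_0)=\sqrt2\,\hat\beta_0-A-A',$$

where $A$ and $A'$ are the sums of $\sqrt{8b_rd_r}\,\theta_{r,j_r}\hat\beta_{r,j_r}$ over the seen and the unseen words of $X_0$, respectively.

Let $n_r$ be the number of seen words in the $r$-th vocabulary, so that $\mathbb En_r\le np$. Averaging over the words of $X_0$ and using the Cauchy–Schwarz inequality,

$$\mathbb E|A|\le\mathbb E\sum_{(r,j)\text{ seen}}\sqrt{\frac{8b_r}{d_r}}\,|\hat\beta_{r,j}|\le\Big(\sum_r\frac{8b_r\,\mathbb En_r}{d_r}\Big)^{1/2}\le\Big(\frac{96p}\varepsilon\Big)^{1/2}=\frac14.$$

With probability $1-p\ge3/4$ we have $\xi_1=0$. In that case $\sqrt2\,\hat\beta_0\ge1$, because the empirical loss is zero. Hence $\sqrt2\,\hat\beta_0-A\ge0$ with probability at least $1/2$.

Given the sample, $\hat\beta$, the signs of the seen words and the indices $j_r$ of $X_0$, the variable $A'$ is symmetric. Thus $\hat f(X_0)\ge0$ with probability at least $1/4$, and then the loss is $1$. Since $\Pr\{\xi_0=-1\}=p/2$, the loss equals $1$ with probability at least $p/8$. ■

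In the next two proofs, given $\varepsilon\le1$, we put $a_i=\min\{1,\lambda_i/\varepsilon\}$ and $k=|\{i:\lambda_i>\varepsilon\}|$. Since $k\ge2$, the inequality $k\ge n\varepsilon$ implies condition (i).

**Proof of Theorems 1.2(b) and 1.3** Take $\varepsilon=\rho(n,N)/4$. By the definition of $\rho$,

$$4\varepsilon\le\frac{2k}n+\varepsilon+\Big(\frac1N\sum_{i>k}\lambda_i^2\Big)^{1/3}.$$

Hence $k\ge n\varepsilon$ or $\sum_{i>k}a_i^2\ge N\varepsilon$, and Proposition 5.1 applies. For Theorem 1.3 take $\varepsilon=r^*/2$. Then $k\ge n\varepsilon$ or $\sum_{i>k}\lambda_i\ge n\varepsilon^2$, and the latter inequality implies (iii). ■

**Proof of the lower bound in Theorem 1.4** Take $\varepsilon=\rho'(n,N)/4$ and $b_i=\min\{1,\lambda_i\}$. If $k\ge N\varepsilon$ or $\sum_{i>k}a_i^2\ge N\varepsilon$, then Proposition 5.1 applies. Otherwise $\sum_{i\le k}b_i\ge n\varepsilon^2$, and we use Assouad's method. Since $b_1=b_2=1$, we have $B=\sum_{i=2}^kb_i\ge n\varepsilon^2/2$.

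For $2\le i\le k$, place the mass $p_i=b_i^2/(2B)$ at $x_i=\sqrt{2B/b_i}\,e_i$. These masses sum to at most $1/2$. Place the remaining mass at $\sqrt2\,e_1$, with label $1$. The eigenvalues are at most $2,b_2,\dots,b_k$, so the spectrum is at most $\lambda$.

Given signs $\theta_i$, let the label at $x_i$ have mean $\theta_i\kappa_i$, where $\kappa_i=\varepsilon/(4b_i)\le1/4$. The unit vector

$$\frac{e_1}{\sqrt2}+\sum_{i=2}^k\theta_i\sqrt{\frac{b_i}{2B}}\,e_i$$

takes the value $\theta_i$ at $x_i$ and the value $1$ at $\sqrt2\,e_1$. Its margin error therefore equals the Bayes error.

If one sign $\theta_i$ is changed, the Kullback–Leibler divergence between the two laws of the data is

$$np_i\kappa_i\log\frac{1+\kappa_i}{1-\kappa_i}\le3np_i\kappa_i^2\le\frac3{16}.$$

By Pinsker's inequality their total variation distance is less than $1/2$. For uniform $\theta$, it follows that $\theta_i\hat f(x_i)\le0$ with probability at least $1/4$. The average excess error is at least $\frac14\sum_ip_i\kappa_i=\varepsilon/32$. ■

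## 6. Bounded Kernels

After the rescaling of Section 1.1, the assumption of Theorem 1.5 reads $K(x,x)\le R^2$, where $R$ is the reciprocal of the original margin and $R^2\ge20$. The constraints defining $S$ become $a_i\le\min\{1,\lambda_i/\varepsilon\}$ and $\sum_ia_i\le R^2$. Note that $S\ge1$.

A change of measure may increase the eigenvalues, but their sum remains at most $R^2$. This gives a weak learner for every reweighting with bounded density.

**Lemma 6.1** *There is an integer $m\le CS$ with the following property. If a problem as in Theorem 1.5 is reweighted by a density bounded by $1/\varepsilon$, then the learner of Theorem 1.2, given $m$ labeled examples from the new distribution, has misclassification probability at most $1/10$ on it.*

**Proof.** The new problem is realizable. Its eigenvalues satisfy $\lambda_i'\le\lambda_i/\varepsilon$ and $\sum_i\lambda_i'\le R^2$, so $\sum_i\min\{1,\lambda_i'\}^2\le S$. For $0<t<1$, let $k=\max\{1,|\{i:\lambda_i'>t\}|\}$. Then $k\le S/t^2$ and $\sum_{i>k}\lambda_i'^2\le S$. By Theorem 1.2(a), the error is at most

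$$C\Big(\frac S{t^2m}+t+\Big(\frac Sm\Big)^{1/3}\Big).$$

Choose first $t$ and then $m/S$ to be suitable absolute constants. ■

We combine the lemma with boosting by filtering (Freund, 1995), using the weights of Domingo and Watanabe (2000).

**Proof of Theorem 1.5** Let $\varphi(u)=e^{-u}$ for $u\ge0$ and $\varphi(u)=1-u$ for $u<0$. Put $\omega(u)=-\varphi'(u)=\min\{1,e^{-u}\}$, $\alpha=\log2$ and $\Lambda=\log(1/\varepsilon)$. Then

$$\varphi(u+\alpha)\le\varphi(u)-\frac\alpha2\,\omega(u),\qquad\varphi(u-\alpha)\le\varphi(u)+2\alpha\,\omega(u).\tag{6.1}$$

The learner maintains a function $F:\Omega\to[-\Lambda,\Lambda]$, initially zero. A round at level $\delta\in[\varepsilon,1]$ uses $\lceil8m/\delta\rceil$ fresh examples and retains each example $(x,y)$ with probability $\omega(yF(x))$. If fewer than $m$ are retained, $F$ is left unchanged. Otherwise the learner of Lemma 6.1 is run on the first $m$ of them. If $h$ is the resulting $\{-1,1\}$-valued classifier, $F$ is replaced by the truncation of $F+\alpha h$ to $[-\Lambda,\Lambda]$.

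For fixed $F$, let $\Psi=\mathbb E\varphi(yF(X))$ and $p=\mathbb E\omega(yF(X))$. Then $p$ bounds the misclassification probability of $F$, and $\Psi\le(1+\Lambda)p$. The truncation increases $\Psi$ by at most $e^{-\Lambda}=\varepsilon$.

If $p\ge\delta$, then by Chebyshev's inequality at least $m$ examples are retained with probability at least $1/2$. They are independent, with density $\omega(yF(x))/p\le1/\varepsilon$. By Lemma 6.1 and (6.1), the expected decrease of $\Psi$ before the truncation is at least

$$\frac12\,\alpha p\Big(\frac9{20}-\frac2{10}\Big)=c_0p,\qquad c_0=\frac\alpha8.$$

If $p<\delta$, the increase before the truncation is at most $2\alpha\delta$. In both cases the value $\Psi'$ after the round satisfies

$$\mathbb E(\Psi'\mid F)\le\Psi-c_0p+3\delta\le\Big(1-\frac{c_0}{1+\Lambda}\Big)\Psi+3\delta.\tag{6.2}$$

Let $r=\lceil2(1+\Lambda)/c_0\rceil$ and $J=\lfloor\log_2(1/\varepsilon)\rfloor$. For $j=1,\dots,J$, perform $r$ rounds at level $2^{-j}$. This uses at most $Crm/\varepsilon\le CS\varepsilon^{-1}\log(1/\varepsilon)$ examples.

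Let $\Psi_j$ be the expected value of $\Psi$ after level $2^{-j}$, with $\Psi_0=1$. By (6.2), $\Psi_j\le e^{-2}\Psi_{j-1}+3r2^{-j}$, and by induction $\Psi_j\le6r2^{-j}$. Summing the first inequality in (6.2) over the rounds of the last level gives

$$c_0\sum\mathbb Ep\le\Psi_{J-1}+3r2^{-J}\le30r\varepsilon.$$

The learner returns the function $F$ held at the start of a uniformly chosen round of the last level. Its misclassification probability is at most $30\varepsilon/c_0$.

For the lower bound, let $n\varepsilon\le S/1024$. If $n\varepsilon\le2$, apply Proposition 5.1(i) with all $a_i=0$. Otherwise $S\ge2048$. Choose a sequence $(a_i)$ admissible in the definition of $S$ with $\sum_ia_i^2\ge S/2$. Then

$$\sum_{i\ge3}\Big(\frac{a_i}{16}\Big)^2\ge\frac{S/2-2}{256}\ge n\varepsilon,$$

so Proposition 5.1(ii) applies to $(a_i/16)_{i\ge3}$. In both cases the support satisfies $\|x\|_2^2\le10+R^2/2\le R^2$. Taking $\Omega$ to be the ball of radius $R$ gives a kernel with the required bound. ■
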